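# Global complexity of a safeguarded semismooth Newton method for regularized variational inequalities of the second kind with a norm gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Fenchel dual of a variational inequality (VI) of the second kind with quadratic energy is studied under the assumption that its energy space embeds into $L^r$ for some $r>2$. A safeguarded semismooth Newton method is shown to converge q-superlinearly and to reduce any initial error by a factor $\varepsilon$ with $O(\kappa^{2r/(7r-6)}\ln^3\kappa\,\ln(\kappa/\varepsilon))$ linear systems. Here $\kappa$ is a known condition number bound formed with the $L^r$ embedding constant. The exponent is smaller than $1/2$. It is also smaller than the worst-case exponent, over the underlying class of penalized problems, of methods that only combine gradients and standard Newton derivatives. For scalar Bingham flow on a bounded convex domain in $\mathbb R^d$, $d\ge2$, with data in $L^2\cap BV$, the unregularized VI is solved to accuracy $\varepsilon$ in $H^1$ with $O(\varepsilon^{-2d/(2d+3)}|\ln\varepsilon|^5)$ linear systems.

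*Keywords:* Variational inequalities of the second kind; semismooth Newton methods; Moreau–Yosida regularization; global complexity.

## 1. Introduction

Visco-plastic flow, friction and total variation denoising lead to variational inequalities (VIs) of the second kind of the form

$$\langle Ay,v-y\rangle+\alpha\int_S|Bv|\,dx-\alpha\int_S|By|\,dx\ \ge\ \langle \ell,v-y\rangle\quad\text{for all }v\in Y. \tag{1.1}$$

The classical solvers for (1.1) are first order methods; see [13]. The accelerated dual method of [21] has a primal error $O(1/k)$ after $k$ steps, and thus needs $O(\varepsilon^{-1})$ linear systems for accuracy $\varepsilon$.

A second order method in function space was given by De los Reyes and Hintermüller [12]. They penalize the pointwise constraint of the Fenchel dual with a weight $\gamma$, add a Tikhonov term with weight $1/\gamma$ in a space $\mathbb H$, and apply the semismooth Newton method [14, 22]. Their main result [12, Theorem 4.3] is local q-superlinear convergence for fixed $\gamma$. It assumes the norm gap $\mathbb H\hookrightarrow L^r$, $r>2$, for scalar dual variables, and an $L^\infty$ regularity condition otherwise. It quantifies neither the neighborhood of convergence nor the number of iterations.

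For local convergence, the norm gap is known to suffice for vector-valued variables as well [15, 22]. Global convergence of a line search variant with transition to superlinear convergence is proved in [23], and global rates for Levenberg–Marquardt variants in [1, 2]. Recent work on discretized problems includes [5, 20]. As far as we know, none of these results improves on the $O(\gamma\ln(1/\varepsilon))$ steps that Nesterov's gradient method [19] needs to reduce the error in the regularized dual by a factor $\varepsilon$.

In this paper we show that every norm gap lowers the global complexity. We keep the Newton step of [12] and equip it with a safeguard that uses linear systems of the same type. For symmetric coercive $A$ and $\mathbb H\hookrightarrow L^r$, the method converges q-superlinearly from every starting point. It reduces the error by a factor $\varepsilon$ with

$$O\big(\gamma^{4r/(7r-6)}\ln^3\gamma\,\ln(\gamma/\varepsilon)\big)$$

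linear systems (Theorem 4.3). For $H^1$-regularization in the plane, the power of $\gamma$ is $4/7$, up to a further logarithm. On the class of problems covered by the theorem, no damping, shifting or extrapolation of the standard iteration attains our exponent (Proposition 4.4). For the unregularized flow of a Bingham fluid in a pipe with bounded convex cross section and data in $L^2\cap BV$, we obtain $O(\varepsilon^{-4/7}|\ln\varepsilon|^5)$ linear systems in place of $O(\varepsilon^{-1})$ (Theorem 5.3).

Several of our tools come from finite-dimensional optimization. The acceleration scheme is that of Monteiro and Svaiter [18], with the momentum damping of [7]. Its combination with Newton steps on balls where the Hessian is stable is due to Carmon et al. [8], which is the work closest to ours in technique; see also [4]. The successive reduction of the shift follows [17], and smoothing of the plus function by convolution follows [9].

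With $\kappa\sim\gamma^2$ and an $L^\infty$ embedding, applying [8] to a uniformly smoothed penalty leads to the power $\kappa^{1/3}$. Our exponent tends to $2/7$ as $r\to\infty$. The gain comes from splitting $S$ into two parts. Where the iterate lies well inside the constraint, we smooth the penalty with a large width. On the remaining part we enlarge the metric instead. A weak repulsive term, which plays the role of centrality in interior point methods, keeps the error under control in the enlarged metric.

Section 2 fixes the problem class and the cost model. Section 3 introduces the auxiliary regularized problems, and Section 4 contains the algorithm, its analysis and the lower bound. Applications are treated in Section 5, and Section 6 comments on discretization and on the limits of the results.

## 2. Problem statement and duality

Let $Y$ be a real Hilbert space, let $A\in\mathcal L(Y,Y^*)$ be symmetric and coercive, and let $\ell\in Y^*$ and $\alpha>0$. Let $S$ be a measure space with $0<|S|<\infty$, put $\mathbb L^r:=L^r(S,\mathbb R^n)$, and let $B\in\mathcal L(Y,\mathbb L^2)$. We write $|\cdot|$ for the Euclidean norm, so that matrix fields with the Frobenius norm are included. Then (1.1) characterizes the solution $\bar y$ of

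$$\text{minimize}\quad P(y):=\tfrac12\langle Ay,y\rangle-\langle\ell,y\rangle+\alpha\int_S|By|\,dx\quad\text{over }y\in Y. \tag{$P$}$$

The Fenchel dual consists in minimizing $\frac12\|\ell-B^*p\|^2_{A^{-1}}$ subject to $|p|\le\alpha$ a.e. Our $p$ has the opposite sign to the one in [12]. We set

$$\Phi(\xi):=\tfrac12\big((|\xi|-\alpha)^+\big)^2,\qquad \mathfrak m:=\Phi',\qquad
\mathfrak M(\xi):=\begin{cases}I-\frac{\alpha}{|\xi|}\big(I-\frac{\xi\xi^\top}{|\xi|^2}\big),&|\xi|>\alpha,\\ 0,&|\xi|\le\alpha.\end{cases}$$

The map $\mathfrak m$ is 1-Lipschitz, $\mathfrak M$ is its derivative off the sphere $|\xi|=\alpha$, and $0\le\mathfrak M\le I$.

Let $\mathbb H$ be a Hilbert space continuously embedded in $\mathbb L^2$. Let $C$ be a linear operator from $\mathbb H$ into a Hilbert space such that $\|C\cdot\|$ is an equivalent norm on $\mathbb H$. The regularized dual of [12] reads

$$\text{minimize}\quad \tfrac12\|\ell-B^*p\|^2_{A^{-1}}+\gamma\int_S\Phi(p)\,dx+\frac1{2\gamma}\|Cp\|^2\quad\text{over }p\in\mathbb H. \tag{$DP_\gamma$}$$

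Up to a constant, this is the case $D=BA^{-1}B^*+\gamma^{-1}C^*C$, $b=BA^{-1}\ell$ of the problem

$$\text{minimize}\quad J(p):=\tfrac12\langle Dp,p\rangle-(b,p)_{\mathbb L^2}+\gamma\int_S\Phi(p)\,dx\quad\text{over }p\in\mathbb H, \tag{$Q$}$$

where $D\in\mathcal L(\mathbb H,\mathbb H^*)$ is symmetric and coercive and $b\in\mathbb L^2$. We denote the solution of $(Q)$ by $p_\gamma$ and put $\lambda_\gamma:=\gamma\mathfrak m(p_\gamma)$. On $\mathbb H$ we use the inner product $(h,h'):=\langle Dh,h'\rangle$, with norm $\|\cdot\|$ and gradient $\nabla J=D^{-1}J'$.

Our only further assumption is that we know numbers $r\in(2,\infty)$ and $\kappa\ge2$ such that

$$\gamma|S|^{1-2/r}\|h\|_{\mathbb L^r}^2\le\kappa\|h\|^2\quad\text{for all }h\in\mathbb H. \tag{2.1}$$

REMARK 2.1 If $\|h\|_{\mathbb L^r}\le c_r\|Ch\|$, then $(DP_\gamma)$ satisfies (2.1) with $\kappa=\max(2,c_r^2|S|^{1-2/r}\gamma^2)$. This covers both alternatives of assumption (4.1) in [12]. The first is the embedding itself. In the second, the domain $\hat{\mathbb H}$ of $C^*C$ in $\mathbb L^2$ embeds into $\mathbb L^\infty$, and interpolation gives $\mathbb H=[\mathbb L^2,\hat{\mathbb H}]_{1/2}\hookrightarrow\mathbb L^4$.

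By a *Newton system* we mean an equation $(D+M)h=g$ in $\mathbb H^*$, where $M\in L^\infty(S,\mathbb R^{n\times n})$ is symmetric and positive semidefinite. The method of [12] uses $M=\gamma\mathfrak M(p)$. We measure cost by the number of Newton systems, each solved exactly. Per system, our method also uses a bounded number of pointwise operations, inner products and applications of $D$.

We now replace $dx$ by $dx/|S|$ and $J$ by $\kappa J/(\gamma|S|)$. This multiplies $J$ and $\|\cdot\|^2$ by the same factor and changes neither $p_\gamma$ nor the class of Newton systems. In Sections 3 and 4 we may therefore assume

$$|S|=1,\qquad\gamma=\kappa,\qquad\|h\|_{\mathbb L^2}\le\|h\|_{\mathbb L^r}\le\|h\|. \tag{2.2}$$

Then $J$ is 1-strongly convex and $\nabla J$ is $(1+\kappa)$-Lipschitz, so that

$$\tfrac12\|p-p_\gamma\|^2\le J(p)-J(p_\gamma)\le\tfrac12\|\nabla J(p)\|^2\le\tfrac12(1+\kappa)^2\|p-p_\gamma\|^2. \tag{2.3}$$

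With $\beta:=1-2/r$, the inequalities of Chebyshev and Hölder give

$$|\{|h|>t\}|\le(\|h\|/t)^r,\qquad\int_Z|h|^2\,dx\le|Z|^\beta\|h\|^2 \tag{2.4}$$

for $t>0$ and measurable $Z\subset S$. In Sections 3 and 4, $c$ denotes constants that depend on $n$ only.

## 3. Regularized problems

### 3.1 Pointwise estimates

Let $\varrho$ be the probability density on $\mathbb R^n$ proportional to $e^{-|\zeta|}$. For $\eta\ge0$ we define

$$\Phi_\eta(\xi):=\int_{\mathbb R^n}\Phi(\xi+\eta\zeta)\varrho(\zeta)\,d\zeta,\qquad
\mathfrak B_\eta(\xi,h):=\Phi_\eta(\xi+h)-\Phi_\eta(\xi)-\Phi_\eta'(\xi)\cdot h\ \ge0.$$

LEMMA 3.1 For $\eta>0$ the function $\Phi_\eta$ is convex and of class $C^2$, and

$$0\le\Phi_\eta-\Phi\le\tfrac12n(n+1)\eta^2,\qquad0\le\Phi_\eta''\le I,\qquad\Phi''_\eta(\xi')\le e^{|\xi'-\xi|/\eta}\,\Phi_\eta''(\xi).$$

If $L>0$ and $|\xi|\le\alpha-L\eta$, then $\Phi_{2\eta}(\xi)\le2^{n+3}n(n+1)\eta^2e^{-L/4}$.

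*Proof.* The first estimate follows from $0\le\mathfrak B_0(\xi,h)\le|h|^2/2$, the symmetry of $\varrho$, and $\int|\zeta|^2\varrho\,d\zeta=n(n+1)$. The next two follow from

$$\Phi_\eta''(\xi)=\eta^{-n}\int\mathfrak M(\zeta)\,\varrho\big((\zeta-\xi)/\eta\big)\,d\zeta,$$

because $\ln\varrho$ is 1-Lipschitz. If $|\xi|\le\alpha-L\eta$, then $\Phi(\xi+2\eta\zeta)$ vanishes for $|\zeta|\le L/2$ and is at most $2\eta^2|\zeta|^2$ otherwise. Hence it is at most $2\eta^2e^{-L/4}|\zeta|^2e^{|\zeta|/2}$. It remains to use $\int|\zeta|^2e^{|\zeta|/2}\varrho\,d\zeta=2^{n+2}n(n+1)$. $\square$

The enlarged metric is built from the matrices

$$\mathfrak G_T(\xi):=\frac{\xi\xi^\top}{(|\xi|+T)^2}+\frac{(|\xi|-\alpha)^++T}{|\xi|+T}\,I,\qquad T>0.$$

They dominate $\mathfrak M$ near $\xi$. Unless $\xi$ lies well inside the ball, they are in turn controlled by a Taylor remainder.

LEMMA 3.2

(a) We have $0\le\mathfrak G_T\le2I$, and $\mathfrak M(\xi')\le36\,\mathfrak G_T(\xi)$ whenever $|\xi'-\xi|\le T$.

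(b) If $0<4\omega\le T$, $|\xi|\ge\alpha-\omega$ and $|h|\le T$, then $\mathfrak G_T(\xi)h\cdot h\le c\,(T/\omega)\,\mathfrak B_\omega(\xi,h)$.

*Proof.* Put $a:=|\xi|$ and $s:=((a-\alpha)^++T)/(a+T)$. Then $T/(a+T)\le s\le1$, and the first claim follows.

For $a>\alpha$ we have $\mathfrak M(\xi)\le\xi\xi^\top/a^2+(1-\alpha/a)I$. Since $1-\alpha/a\le s$ and $1-a^2/(a+T)^2\le2s$, we get $\mathfrak M\le3\mathfrak G_T$. If $|\xi'-\xi|\le T$, then

$$|\xi'|+T\ge\tfrac12(a+T),\qquad(|\xi'|-\alpha)^++T\le2\big((a-\alpha)^++T\big),\qquad(\xi'\cdot h)^2\le2(\xi\cdot h)^2+2T^2|h|^2.$$

Consequently,

$$\mathfrak G_T(\xi')\le12\,\mathfrak G_T(\xi)\quad\text{for }|\xi'-\xi|\le T, \tag{3.1}$$

which completes the proof of (a).

For (b), suppose first that $a\ge\alpha+\omega$. Put $h_1:=|\xi+h|-a$ and $h_2:=h_1-\xi\cdot h/a$. Then $|h_1|\le T$, $0\le h_2\le2T$ and $|h|^2=h_1^2+2ah_2$. Therefore

$$\mathfrak G_T(\xi)h\cdot h\le(h_1-h_2)^2+s|h|^2\le3h_1^2+\big(6T+2(a-\alpha)\big)h_2.$$

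On the other hand,

$$\mathfrak B_0(\xi,h)=\Big[\tfrac12\big((a-\alpha+h_1)^+\big)^2-\tfrac12(a-\alpha)^2-(a-\alpha)h_1\Big]+(a-\alpha)h_2.$$

The bracket equals $h_1^2/2$ if $h_1\ge\alpha-a$ and is at least $(a-\alpha)|h_1|/2$ otherwise. In both cases it is at least $\omega h_1^2/(2T)$. Thus

$$\mathfrak G_T(\xi)h\cdot h\le8\,(T/\omega)\,\mathfrak B_0(\xi,h)\quad\text{if }|\xi|\ge\alpha+\omega. \tag{3.2}$$

Now let $a\ge\alpha-\omega$ and write $\xi=a\mathbf e$ with $|\mathbf e|=1$. For $|\zeta-3\mathbf e|\le1$, the point $\xi'=\xi+\omega\zeta$ satisfies $|\xi'|\ge\alpha+\omega$ and $|\xi'-\xi|\le T$. By (3.1) and (3.2),

$$\mathfrak G_T(\xi)h\cdot h\le96\,(T/\omega)\,\mathfrak B_0(\xi+\omega\zeta,h).$$

We integrate this against $\varrho$ over the ball $|\zeta-3\mathbf e|\le1$, whose $\varrho$-measure depends only on $n$. Since $\mathfrak B_0\ge0$, (b) follows. $\square$

### 3.2 The auxiliary problem

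Let $c_1\ge24$ be a constant depending only on $n$, to be fixed in the proof of Theorem 3.4. We set

$$\theta:=\frac{2r}{7r-6}=\frac1{2+3\beta/2}\in\Big(\frac27,\frac12\Big),\qquad L:=8\ln\kappa,\qquad K:=(c_1\kappa L)^\theta,\qquad w:=\frac{288\kappa}{K^2}.$$

For an error level $R>0$ we further set

$$T:=5K^{3/(2r)}R,\qquad\eta:=2K^{-3/2}T,\qquad\omega:=L\eta,\qquad\kappa':=\frac{R^2}{16n(n+1)\omega^2}.$$

These definitions imply

$$\kappa K^{-3\beta/2}=\frac{K^2}{c_1L},\qquad w\,\omega T=\frac{14400}{c_1}R^2. \tag{3.3}$$

They also give $K\ge\kappa^{2/7}$, $\eta\le10R$, $e^{-L/4}=\kappa^{-2}$ and $\kappa'\le K^{3-3/r}/L=c_1\kappa K^{-1/2}$. Hence there is $\kappa_0$, depending only on $n$ and $c_1$, such that for $\kappa\ge\kappa_0$

$$K\ge24,\qquad4\omega\le\tfrac78T,\qquad\kappa'\le\kappa,\qquad2^{n+3}n(n+1)\kappa\eta^2e^{-L/4}\le\tfrac1{16}R^2. \tag{3.4}$$

Condition (2.1) persists when $\kappa$ is increased. We therefore replace $\kappa$ by $\max(\kappa,\kappa_0)$ before the normalization (2.2), and assume (3.4) from now on.

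Given $p\in\mathbb H$ and $R>0$, we define

$$S_1:=\{|p|\ge\alpha-\omega\},\qquad S_0:=S\setminus S_1,\qquad G:=w\chi_{S_1}\mathfrak G_T(p),\qquad[h]_G^2:=\int_SGh\cdot h\,dx.$$

Note that $0\le G\le2wI\le\kappa I$.

DEFINITION 3.3 The pair $(p,R)$ is called *admissible* if $J(p)-J(p_\gamma)\le R^2$ and $[p-p_\gamma]_G\le R$.

By (2.2) and (2.3),

$$\big(p,\sqrt\kappa\,\|\nabla J(p)\|\big)\ \text{ is admissible for every }p\ne p_\gamma. \tag{3.5}$$

With an admissible pair we associate the functional

$$f(q):=\tfrac12\|q\|^2-(b,q)_{\mathbb L^2}+\int_S\Psi(x,q)\,dx+\tfrac12[q-p]_G^2,$$

where

$$\Psi(x,\cdot):=\kappa'\Phi_\omega+(\kappa-\kappa')\big(\chi_{S_0}(x)\Phi_\eta+\chi_{S_1}(x)\Phi\big).$$

We use the inner product $(h,h')_G:=(h,h')+\int_SGh\cdot h'\,dx$, with norm $\|\cdot\|_G$ and gradient $\nabla_Gf$. Reading $\Phi''$ as $\mathfrak M$, we define self-adjoint operators $\mathcal H(q)$ by

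$$(\mathcal H(q)h,h')_G:=(h,h')_G+\int_S\Psi''(x,q)h\cdot h'\,dx.$$

Then $\mathrm{id}\le\mathcal H(q)\le(1+\kappa)\,\mathrm{id}$. A nondegenerate segment meets the sphere $|\xi|=\alpha$ at most twice, so Fubini's theorem gives, in the weak sense,

$$\nabla_Gf(q')-\nabla_Gf(q)=\int_0^1\mathcal H\big(q+s(q'-q)\big)(q'-q)\,ds. \tag{3.6}$$

In particular, $f$ is 1-strongly convex with a $(1+\kappa)$-Lipschitz gradient in the norm $\|\cdot\|_G$.

Lemma 3.1 shows that $f\ge J$. The difference $f-J$ need not be small everywhere, but it can be controlled at midpoints. Indeed, convexity gives $\Phi_\eta(\frac{p+q}2)\le\frac12\Phi(q)+\frac12\Phi_{2\eta}(p)$. By Lemma 3.1 and (3.4), we have $\kappa\Phi_{2\eta}(p)\le R^2/16$ on $S_0$, and $\kappa'(\Phi_\omega-\Phi)\le R^2/32$ everywhere. Hence

$$f\big(\tfrac{p+q}2\big)\le\tfrac12J(p)+\tfrac12J(q)+\tfrac1{16}R^2+\tfrac18[q-p]_G^2\quad\text{for all }q\in\mathbb H.$$

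Put $\hat p:=(p+p_\gamma)/2$. The choices $q=p$ and $q=p_\gamma$ yield

$$J(p_\gamma)\le\min f,\qquad f(p)\le J(p_\gamma)+\tfrac{17}{16}R^2,\qquad f(\hat p)\le J(p_\gamma)+\tfrac{11}{16}R^2. \tag{3.7}$$

We next show that approximate minimization of $f$ reduces the error level.

THEOREM 3.4 Let $(p,R)$ be admissible, and let $p^+\in\mathbb H$ satisfy $\|\nabla_Gf(p^+)\|_G\le R/4$. Then $(p^+,\frac78R)$ is admissible.

*Proof.* Strong convexity and (3.7) give

$$J(p^+)\le f(p^+)\le f(\hat p)+\tfrac1{32}R^2\le J(p_\gamma)+\big(\tfrac78R\big)^2.$$

To verify the second condition, let $q\in\{p,\hat p\}$ and $h:=q-p^+$. All terms of $f$ are convex, so (3.7) implies

$$\kappa'\int_S\mathfrak B_\omega(p^+,h)\,dx+\tfrac12\|h\|_G^2\le f(q)-f(p^+)-(\nabla_Gf(p^+),h)_G\le\tfrac{17}{16}R^2+\tfrac14R\|h\|_G.$$

Since $\frac14R\|h\|_G\le\frac1{16}R^2+\frac14\|h\|_G^2$, we obtain

$$\kappa'\int_S\mathfrak B_\omega(p^+,h)\,dx\le\tfrac98R^2,\qquad\|h\|\le3R. \tag{3.8}$$

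Let $G^+$ and $T^+=\frac78T$ be the quantities belonging to $(p^+,\frac78R)$. Wherever $G^+\neq0$ we have $|p^+|\ge\alpha-\omega$. Moreover, $4\omega\le T^+$ and $T^+\ge3K^{3/(2r)}R$. We apply Lemma 3.2(b) on $\{|h|\le T^+\}$, and use $G^+\le2wI$ and (2.4) on the complement. With (3.8) and (3.3) this gives

$$[h]_{G^+}^2\le c\,w\,\frac T\omega\,\frac{R^2}{\kappa'}+2w(3R)^2\Big(\frac{3R}{T^+}\Big)^{r-2}\le c\,w\,\omega T+18\,wK^{-3\beta/2}R^2\le\frac{c_2}{c_1}R^2,$$

where $c_2$ depends on $n$ but not on $c_1$. Finally, $p_\gamma-p^+=2(\hat p-p^+)-(p-p^+)$, so that $[p_\gamma-p^+]_{G^+}\le3(c_2/c_1)^{1/2}R$. The choice $c_1:=\max(24,16c_2)$ proves the assertion. $\square$

The following stability property makes $f$ cheaper to minimize than $J$.

LEMMA 3.5 If $\|v-p\|_G\le4R$ and $\|q-v\|_G\le2K^{-3/2}R$, then

$$\big|\big((\mathcal H(q)-\mathcal H(v))h,h\big)_G\big|\le\tfrac14\big((\mathcal H(v)+\tfrac12K^2\,\mathrm{id})h,h\big)_G\quad\text{for all }h\in\mathbb H.$$

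*Proof.* Let

$$Z:=\{|v-p|>T\}\cup\{|q-p|>T\}\cup\{|q-v|>\eta/5\}.$$

Since $\|q-p\|\le5R$, (2.4) gives $|Z|\le3K^{-3/2}$. We split $\int_S(\Psi''(x,q)-\Psi''(x,v))h\cdot h\,dx$ into three parts.

By (2.4) and (3.3), the integral over $Z$ has modulus at most $3\kappa K^{-3\beta/2}\|h\|^2\le\frac18K^2\|h\|^2$.

On $S_1\setminus Z$, both $\mathfrak M(q)$ and $\mathfrak M(v)$ lie between $0$ and $36\,\mathfrak G_T(p)$ by Lemma 3.2(a). The unsmoothed term therefore contributes at most $(36\kappa/w)[h]_G^2=\frac18K^2[h]_G^2$ in modulus.

It remains to consider the terms with $\Phi_\eta$ and $\Phi_\omega$ on $S\setminus Z$. Since $\omega\ge\eta$ and $e^{1/5}-1<1/4$, Lemma 3.1 bounds their contribution by $\frac14\int_S\Psi''(x,v)h\cdot h\,dx$. Adding the three bounds ends the proof. $\square$

## 4. Semismooth Newton method

### 4.1 Solution of the auxiliary problem

Throughout this subsection, $(p,R)$ is a fixed admissible pair. We put $\tau:=1/K$ and $\mu_0:=K^2/2$. For a center $v\in\mathbb H$ and a shift $\mu\ge\mu_0$ we define

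$$g_\mu(q):=\nabla_Gf(q)+\mu(q-v),\qquad W_\mu:=\mathcal H(v)+\mu\,\mathrm{id},\qquad\mathcal N_\mu(q):=q-W_\mu^{-1}g_\mu(q).$$

Evaluating $\mathcal N_\mu$ amounts to one Newton system, with $M=G+\Psi''(\cdot,v)/(1+\mu)$. Evaluating $\nabla_Gf$ amounts to one with $M=G$.

PROXIMAL STEP (with center $v$ and radius $\rho>0$).

- (i) Set $q:=v$ and $\mu:=2^j\mu_0$, where $j\in\mathbb N_0$ is minimal with $\mu\rho\ge8\|\nabla_Gf(v)\|_G$.
- (ii) While $\mu>\mu_0$ and $\|q-v\|_G\le\rho/4$, set $\mu:=\mu/2$ and then $q:=\mathcal N_\mu(q)$.
- (iii) Perform the update $q:=\mathcal N_\mu(q)$ another $\lceil\log_4(3\sqrt{\kappa+2})\rceil$ times, and return $(q,\mu)$.

LEMMA 4.1 Let $\|v-p\|_G\le4R$ and $\rho\le2K^{-3/2}R$. Then the output satisfies $\|g_\mu(q)\|_G\le\mu\rho/24$. If $\mu>\mu_0$, then also $\|q-v\|_G\ge\rho/12$.

*Proof.* Let $\operatorname{res}_\mu(q):=\mu^{-1/2}\|W_\mu^{-1/2}g_\mu(q)\|_G$, and let $\mathbb B$ be the closed $\|\cdot\|_G$-ball of radius $\rho$ around $v$. From $W_\mu\ge\mu\,\mathrm{id}$ and $W_{\mu/2}\ge W_\mu/2$ we get

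$$\|\mathcal N_\mu(q)-q\|_G\le\operatorname{res}_\mu(q),\qquad\operatorname{res}_{\mu/2}(q)\le2\operatorname{res}_\mu(q)+\|q-v\|_G. \tag{4.1}$$

Suppose that $q$ and $q':=\mathcal N_\mu(q)$ lie in $\mathbb B$. By (3.6),

$$g_\mu(q')=\int_0^1\big(\mathcal H(q_s)-\mathcal H(v)\big)(q'-q)\,ds,\qquad q_s:=q+s(q'-q).$$

Lemma 3.5 shows that $W_\mu^{-1/2}(\mathcal H(q_s)-\mathcal H(v))W_\mu^{-1/2}$ has norm at most $1/4$. Hence

$$\operatorname{res}_\mu(q')\le\tfrac14\operatorname{res}_\mu(q). \tag{4.2}$$

We claim that $\operatorname{res}_\mu(q)\le\rho/8$ and $\|q-v\|_G\le3\rho/4$ hold after (i) and after each pass of (ii). For (i) this is the choice of $j$. In a pass of (ii), halving $\mu$ raises the residual to at most $\rho/2$ by (4.1). The new point is therefore within $3\rho/4$ of $v$, and (4.2) restores the bound $\rho/8$.

By induction with (4.1) and (4.2), the steps in (iii) have total length at most $\frac43\cdot\frac\rho8=\frac\rho6$ and stay in $\mathbb B$. If $\mu>\mu_0$, then (ii) ended with $\|q-v\|_G>\rho/4$, so the output has $\|q-v\|_G\ge\rho/12$. Finally, $W_\mu\le(\kappa+2)\mu\,\mathrm{id}$, and thus $\|g_\mu(q)\|_G\le\mu\sqrt{\kappa+2}\,\operatorname{res}_\mu(q)\le\mu\rho/24$. $\square$

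We put $\bar E_i:=3R^2(1-\tau/768)^i$ and $N:=\lceil768K\ln(96(1+\kappa))\rceil$.

ACCELERATED CYCLE (for the pair $(p,R)$).

- (i) Set $u_0:=z_0:=p$.
- (ii) For $i=0,\dots,N-1$, compute $(q,\mu)$ by the proximal step with $v:=(u_i+\tau z_i)/(1+\tau)$ and $\rho:=(\tau^3\bar E_i)^{1/2}$. With $\vartheta:=\mu_0/\mu$, set
$$u_{i+1}:=u_i+\vartheta(q-u_i),\qquad z_{i+1}:=z_i+\vartheta\tau\big(q-\nabla_Gf(q)-z_i\big).$$
- (iii) Return $p^+:=u_N$.

PROPOSITION 4.2 The accelerated cycle uses at most $cK\ln^2\kappa$ Newton systems, and its output satisfies $\|\nabla_Gf(p^+)\|_G\le R/4$.

*Proof.* We drop the subscript $G$. To shorten the formulas, we place the origin at the minimizer of $f$ and assume $\min f=0$. We prove by induction that

$$E_i:=(1+\tau)f(u_i)+\tfrac12\|z_i\|^2\le\bar E_i.$$

By (3.7) we have $\frac12\|p\|^2\le f(p)\le\frac{17}{16}R^2$, so $E_0\le3R^2$.

Assume $E_i\le\bar E_i$, and write $u=u_i$, $z=z_i$. Then $\|u\|$, $\|z\|$ and $\|v\|$ are at most $(2\bar E_i)^{1/2}$. Hence $\|v-p\|\le(\sqrt6+\sqrt{17/8})R\le4R$. Also $\rho\le2K^{-3/2}R$, so Lemma 4.1 applies. With $g:=\nabla f(q)$ and $t:=\vartheta\tau\le1/2$, expanding the square gives

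$$\begin{aligned}\tfrac12\|z_{i+1}\|^2={}&\tfrac{1-t}2\|z\|^2+t\big[\tfrac12\|q\|^2-(g,q)\big]-t(g,z-q)\\&+\big[t^2(g,z-q)-\tfrac{t(1-t)}2\|z-q\|^2+\tfrac{t^2}2\|g\|^2\big].\end{aligned}$$

The first bracket is at most $-f(q)$ by strong convexity. By Young's inequality, the second is at most $t^2\|g\|^2/(2(1-t))\le t^2\|g\|^2$. The identity $\tau(z-q)=(1+\tau)(v-q)-(u-q)$ and convexity give

$$-t(g,z-q)\le\vartheta\big(f(u)-f(q)\big)-\vartheta(1+\tau)(g,v-q).$$

Since $\vartheta/(2\mu)=t^2$, Lemma 4.1 yields

$$\vartheta(g,v-q)=\frac\vartheta{2\mu}\Big(\|g\|^2+\mu^2\|v-q\|^2-\|g_\mu(q)\|^2\Big)\ge t^2\|g\|^2+\frac{\mu_0}2\Big(\|v-q\|^2-\frac{\rho^2}{576}\Big).$$

We combine these estimates with $f(u_{i+1})\le(1-\vartheta)f(u)+\vartheta f(q)$. The terms with $f(q)$ cancel, and $f(u)$ receives the coefficient $1+\tau-t\le(1-t/2)(1+\tau)$. Thus

$$E_{i+1}\le\Big(1-\frac t2\Big)E_i-(1+\tau)\frac{\mu_0}2\Big(\|v-q\|^2-\frac{\rho^2}{576}\Big).$$

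Note that $\mu_0\rho^2/2=\tau\bar E_i/4$. If $\mu>\mu_0$, then $\|v-q\|^2\ge\rho^2/144$, and so $E_{i+1}\le E_i-\tau\bar E_i/768\le\bar E_{i+1}$. If $\mu=\mu_0$, then $t=\tau$, and so $E_{i+1}\le(1-\tau/2+\tau/1152)\bar E_i\le\bar E_{i+1}$. This completes the induction. In particular,

$$\|\nabla f(u_N)\|^2\le2(1+\kappa)f(u_N)\le2(1+\kappa)\bar E_N\le R^2/16.$$

To count the systems, observe that $\|\nabla f(v)\|\le(1+\kappa)(2\bar E_i)^{1/2}$ and $\mu_0\rho=\frac12(K\bar E_i)^{1/2}\ge(2\bar E_i)^{1/2}$. Hence $2^j\le16(1+\kappa)$ in each of the $N$ proximal steps, and each step uses at most $c\ln\kappa$ systems. $\square$

### 4.2 Global convergence

The complete method first tries the full semismooth Newton step of [12], and uses the accelerated cycle only if this step is rejected.

SAFEGUARDED SEMISMOOTH NEWTON ALGORITHM.

- (i) Choose $p^{(0)}\in\mathbb H$. Set $R_0:=\sqrt\kappa\,\|\nabla J(p^{(0)})\|$ and $k:=0$.
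- (ii) Stop if $\nabla J(p^{(k)})=0$. Otherwise solve $(D+\gamma\mathfrak M(p^{(k)}))\delta_p=-J'(p^{(k)})$, and set $\tilde p:=p^{(k)}+\delta_p$ and $\tilde R:=\sqrt\kappa\,\|\nabla J(\tilde p)\|$.
- (iii) If $\tilde R\le\frac78R_k$, set $p^{(k+1)}:=\tilde p$, $R_{k+1}:=\tilde R$ and $\lambda^{(k+1)}:=\gamma\big(\mathfrak m(p^{(k)})+\mathfrak M(p^{(k)})\delta_p\big)$. Otherwise let $p^{(k+1)}$ be the output of the accelerated cycle for $(p^{(k)},R_k)$, and set $R_{k+1}:=\frac78R_k$.
- (iv) Increase $k$ by one and go to (ii).

Our main result is the following.

THEOREM 4.3 Let $(Q)$ satisfy (2.1) with $r\in(2,\infty)$ and $\kappa\ge2$. There is a constant $c$, depending only on $n$, such that the following holds for every $p^{(0)}\in\mathbb H$.

(a) Each iteration uses at most $c\,\kappa^{2r/(7r-6)}\ln^3\kappa$ Newton systems, and

$$\tfrac12\|p^{(k)}-p_\gamma\|^2\le J(p^{(k)})-J(p_\gamma)\le c\,\kappa\,(7/8)^{2k}\|\nabla J(p^{(0)})\|^2. \tag{4.3}$$

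For $\varepsilon\in(0,1)$, the estimate $\|p^{(k)}-p_\gamma\|\le\varepsilon\|p^{(0)}-p_\gamma\|$ is reached after at most

$$c\,\kappa^{2r/(7r-6)}\ln^3\kappa\,\ln(\kappa/\varepsilon)$$

Newton systems.

(b) Unless the algorithm stops at $p_\gamma$, the full semismooth Newton step is accepted for all sufficiently large $k$, and

$$\|p^{(k+1)}-p_\gamma\|=o\big(\|p^{(k)}-p_\gamma\|\big),\qquad\|\lambda^{(k+1)}-\lambda_\gamma\|_{\mathbb L^2}=o\big(\|\lambda^{(k)}-\lambda_\gamma\|_{\mathbb L^2}\big).$$

*Proof.* Replacing $\kappa$ by $\max(\kappa,\kappa_0)$ affects only $c$, and the assertions are invariant under the normalization (2.2).

By (3.5), Theorem 3.4 and Proposition 4.2, every pair $(p^{(k)},R_k)$ with $p^{(k)}\ne p_\gamma$ is admissible. Since $R_k\le(7/8)^kR_0$, we obtain (4.3). The cost of an iteration follows from Proposition 4.2 and $K\le c\kappa^\theta\ln\kappa$. By (2.3) and (4.3), $c\ln(\kappa/\varepsilon)$ iterations suffice for the relative accuracy $\varepsilon$. This proves (a).

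For (b) we use the standard norm gap argument [14, 22]. Put $h_k:=p^{(k)}-p_\gamma$ and

$$\mathfrak r_k:=\mathfrak m(p^{(k)})-\mathfrak m(p_\gamma)-\mathfrak M(p^{(k)})h_k.$$

Fix $\bar\xi\in\mathbb R^n$. For $\xi$ close to $\bar\xi$, both $\mathfrak m(\xi)$ and $\mathfrak m(\bar\xi)$ are values of the smooth branch, $0$ or $\xi-\alpha\xi/|\xi|$, whose derivative at $\xi$ is $\mathfrak M(\xi)$. Hence

$$|\mathfrak m(\xi)-\mathfrak m(\bar\xi)-\mathfrak M(\xi)(\xi-\bar\xi)|=o(|\xi-\bar\xi|).$$

The quotient $|\mathfrak r_k|/|h_k|$, taken as zero where $h_k=0$, is bounded by 2. Since $h_k\to0$ in $\mathbb L^2$, every subsequence has a further subsequence along which this quotient tends to zero a.e. By dominated convergence it tends to zero in $L^{2r/(r-2)}(S)$. Hölder's inequality now gives $\|\mathfrak r_k\|_{\mathbb L^2}=o(\|h_k\|)$.

The trial point satisfies $(D+\gamma\mathfrak M(p^{(k)}))(\tilde p-p_\gamma)=-\gamma\mathfrak r_k$. Therefore

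$$\|\tilde p-p_\gamma\|\le\gamma\|\mathfrak r_k\|_{\mathbb L^2}=o(\|h_k\|).$$

Since $\|h_k\|\le\sqrt2R_k$, (2.3) yields $\tilde R=o(R_k)$. Thus the full step is accepted for all large $k$, and $\|h_{k+1}\|=o(\|h_k\|)$.

For large $k$ we then have $Dp^{(k)}+\lambda^{(k)}=b=Dp_\gamma+\lambda_\gamma$ in $\mathbb H^*$, which implies $\|h_k\|\le\|\lambda^{(k)}-\lambda_\gamma\|_{\mathbb L^2}$. The last assertion follows from

$$\lambda^{(k+1)}-\lambda_\gamma=\gamma\mathfrak r_k+\gamma\mathfrak M(p^{(k)})h_{k+1}.\qquad\square$$

### 4.3 Comparison with standard iterations

We call a sequence $\{p^{(k)}\}$ *standard* if $p^{(k)}\in p^{(0)}+V_k$ for all $k$, where $V_k$ is the closed span of the gradients $\nabla J(p^{(i)})$ and of the ranges of $D^{-1}\mathfrak M(p^{(i)})$, $i<k$. The space $V_k$ is invariant under $(\mu D+\gamma\mathfrak M(p^{(i)}))^{-1}D$ for $\mu>0$ and $i<k$. The definition therefore covers gradient methods and the method of [12] with arbitrary step sizes, shifts by multiples of $D$, and extrapolation. Every point at which derivatives are evaluated counts as an iterate.

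The following example adapts Nesterov's chain [19]; see [3] for related second order lower bounds.

PROPOSITION 4.4 Let $r\in(2,\infty)$, let $N\ge2$ be an integer, and put $\kappa:=4N^{3-2/r}$. There are an instance of $(Q)$ with $n=1$ satisfying (2.1) and a starting point such that every standard sequence obeys

$$\|p^{(k)}-p_\gamma\|>\tfrac14\|p^{(0)}-p_\gamma\|\quad\text{for all }k\le\tfrac12(\kappa/4)^{r/(3r-2)}.$$

*Proof.* Let $S=\{1,\dots,N\}$ with the uniform probability measure. Put $\mathbb H=\mathbb R^N$, $\gamma=\kappa$, $a:=N^{1/r}/2$ and $\alpha:=2a$. For $\delta\in[0,1)$ we parametrize $\mathbb H$ by $u\in\mathbb R^N$ through

$$p_j=\alpha+a(u_{j-1}-u_j-\delta),\qquad u_0:=1.$$

Choose $D$ so that this affine bijection is an isometry from Euclidean $\mathbb R^N$ onto $\mathbb H$. Since the $\ell^r$-norm is at most the $\ell^2$-norm, (2.2) holds. Let $p^{(0)}$ correspond to $u=0$, and take $b:=Dp^{(0)}$. On the set where all $p_j>\alpha$ we have, up to a constant,

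$$J=\tfrac12|u|^2+\tfrac12N^2\sum_{j=1}^N(u_{j-1}-u_j-\delta)^2.$$

For $\delta=0$, stationarity of this expression means $u_{j-1}-u_j=N^{-2}\sum_{i\ge j}u_i$ for all $j$. Solving backwards and scaling to $u_0=1$ gives a positive, strictly decreasing sequence, which is therefore the minimizer of $J$. It satisfies $u_{j-1}\le(1+1/N)u_j$, so $1/e\le u_j\le1$. Hence

$$\sum_{j>N/2}u_j^2\ge\frac{|u|^2}{2e^2}>\frac{|u|^2}{16}. \tag{4.4}$$

The minimizer depends continuously on $\delta$. We fix $\delta>0$ so small that the strict inequality between the outer terms of (4.4) persists.

If $u_j=0$ for all $j>i$, then $0<p_j<\alpha$ for $j>i+1$. In the coordinates $u$, the gradient $\nabla J(p)$ and the range of $D^{-1}\mathfrak M(p)$ are then supported in $\{1,\dots,i+1\}$. By induction, the $k$-th iterate has $u_j=0$ for $j>k$. Now (4.4) gives the claim for $k\le N/2$. $\square$

Since $r/(3r-2)>2r/(7r-6)$ for $r>2$, no method generating standard sequences satisfies the bound of Theorem 4.3(a).

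## 5. Applications

In this section, $S=\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain and $\mathbb H$ is a closed subspace of $H^1(\Omega,\mathbb R^n)$. We no longer use the normalization (2.2). Constants $c$ may now depend on the data, but not on $\gamma$, $\varepsilon$ or the parameters $\Lambda$ and $t$ below.

### 5.1 Regularization in $H^1$

Suppose that $D\ge(\gamma/\Lambda)C^*C$ for some $\Lambda\ge2$. For $d\ge3$, condition (2.1) holds with $r=2d/(d-2)$ and $\kappa=c\Lambda$, and then $\theta=d/(2d+3)$.

For $d=2$ we use $\|h\|_{\mathbb L^r}\le c\sqrt r\,\|h\|_{H^1}$ with $r=2+\ln\Lambda$, which gives $\kappa=cr\Lambda$. Here $\theta\le2/7+1/r$ and $\kappa^{1/r}\le c$. In both cases,

$$\kappa^\theta\le c\,(\Lambda\ln\Lambda)^{d/(2d+3)},\qquad\ln\kappa\le c\ln\Lambda. \tag{5.1}$$

For $(DP_\gamma)$ with $\gamma\ge2$ we may take $\Lambda=\gamma^2$. Theorem 4.3 then gives at most

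$$c\,\gamma^{2d/(2d+3)}\ln^4\gamma\,\ln(\gamma/\varepsilon)$$

Newton systems. This applies to the regularized duals of the scalar and vector Bingham problems and of the imaging problem in [12, Sections 5.2–5.4].

### 5.2 The unregularized problem

To approximate $\bar y$ itself, we use a variant of the stress formulation (cf. [21]), in which a fixed penalty parameter is exact. Choose $\nu_0>0$ with $\langle Ay,y\rangle\ge2\nu_0\|By\|^2_{\mathbb L^2}$, so that $A_0:=A-\nu_0B^*B\ge A/2$. For $\sigma\in\mathbb L^2$ we define

$$y(\sigma):=A_0^{-1}(\ell-B^*\sigma),\qquad J_0(\sigma):=\tfrac12\|\ell-B^*\sigma\|_{A_0^{-1}}^2+\frac1{\nu_0}\int_\Omega\Phi(\sigma)\,dx.$$

Completing the square shows that the duality gap $\Gamma(\sigma):=P(\bar y)+J_0(\sigma)$ equals

$$\Gamma(\sigma)=\tfrac12\|y(\sigma)-\bar y\|_{A_0}^2+\int_\Omega\Big(\frac{\nu_0}2|B\bar y|^2+\alpha|B\bar y|+\frac{\Phi(\sigma)}{\nu_0}-\sigma\cdot B\bar y\Big)dx. \tag{5.2}$$

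The integrand is nonnegative, because $\Phi/\nu_0$ is the convex conjugate of $\frac{\nu_0}2|\cdot|^2+\alpha|\cdot|$.

PROPOSITION 5.1 Assume that for every $\varepsilon\in(0,1/2]$ there is $\sigma_\varepsilon\in\mathbb H$ with

$$\Gamma(\sigma_\varepsilon)\le c\,\varepsilon^2,\qquad\|C\sigma_\varepsilon\|^2\le c\,|\ln\varepsilon|. \tag{5.3}$$

Apply the algorithm of Section 4.2, started at zero, to $J:=J_0+\frac{\varepsilon^2}{2|\ln\varepsilon|}\|C\cdot\|^2$. After at most $c\,\varepsilon^{-2d/(2d+3)}|\ln\varepsilon|^5$ Newton systems it yields $\sigma$ with $\|y(\sigma)-\bar y\|_Y\le c\,\varepsilon$.

*Proof.* Up to a constant, $J$ has the form $(Q)$ with $\gamma=1/\nu_0$, and (5.1) holds with $\Lambda=c\,\varepsilon^{-2}|\ln\varepsilon|$. Moreover, $\|\nabla J(0)\|\le\|\ell\|_{A_0^{-1}}$. By (4.3), an iterate $\sigma$ with $J(\sigma)\le\min J+\varepsilon^2$ is found within $c|\ln\varepsilon|$ iterations. Each of them uses at most $c\,\varepsilon^{-2d/(2d+3)}|\ln\varepsilon|^4$ systems. Finally,

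$$\Gamma(\sigma)\le P(\bar y)+J(\sigma)\le P(\bar y)+J(\sigma_\varepsilon)+\varepsilon^2\le c\,\varepsilon^2,$$

and (5.2) gives the error bound. $\square$

By Fenchel duality, (5.3) holds whenever the minimum of $J_0$ over $\mathbb L^2$ is attained in $\mathbb H$. For the scalar problems below we verify (5.3) from assumptions on the data alone.

### 5.3 Scalar Bingham fluids and total variation regularization

We need an $H^1$ estimate for approximate stresses. Its first part is the $H^2$ bound of Brezis [6]. The second part combines the boundary identity for convex domains, as used in [10], with a weighted test field in the spirit of [11].

LEMMA 5.2 Let $\Omega$ be bounded and convex, $\nu>0$, $g\in L^2(\Omega)\cap BV(\Omega)$ and $0<t\le1/4$. Let $y_t\in H^1_0(\Omega)$ solve

$$-\operatorname{div}(\nu\nabla y_t+p_t)=g,\qquad p_t:=\frac{\alpha\nabla y_t}{\sqrt{|\nabla y_t|^2+t^2}}. \tag{5.4}$$

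Then $\|\nabla y_t\|_{H^1}\le c$ and $\|p_t\|_{H^1}^2\le c\,|\ln t|$.

*Proof.* The $L^2$ bounds follow from testing with $y_t$ and from $|p_t|\le\alpha$. For the derivatives, assume first that $\partial\Omega$ is smooth and $g\in C_c^\infty(\mathbb R^d)$. The equation is uniformly elliptic, so $y:=y_t$ is smooth on $\bar\Omega$ [16, Chapter 4]. We put

$$s:=\sqrt{|\nabla y|^2+t^2},\qquad X:=\nabla^2y,\qquad\Pi:=\frac1s\Big(I-\frac{\nabla y\,\nabla y^\top}{s^2}\Big),\qquad U:=\nu\nabla y+p_t.$$

Then $0\le\Pi\le I/s$, $\nabla p_t=\alpha\Pi X$ and $\nabla U=(\nu I+\alpha\Pi)X$.

Let $V=\varphi\nabla y$ with a smooth $\varphi\ge0$. We apply the divergence theorem to $U\operatorname{div}V-(U\cdot\nabla)V$. Since $y=0$ on $\partial\Omega$, we obtain

$$\int_\Omega\big(\operatorname{div}U\operatorname{div}V-\operatorname{tr}(\nabla U\nabla V)\big)\,dx=\int_{\partial\Omega}\Big(\nu+\frac\alpha s\Big)\varphi\,H\,|\nabla y|^2\ge0,$$

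where $H\ge0$ is the sum of the principal curvatures. Thus

$$\int_\Omega\operatorname{tr}(\nabla U\nabla V)\,dx\le-\int_\Omega g\operatorname{div}V\,dx. \tag{5.5}$$

The choice $\varphi=1$ gives $\nu\|X\|_{L^2}\le\sqrt d\,\|g\|_{L^2}$. This also bounds $\nabla p_t$ in $L^2(\{s>1\})$, since $|\nabla p_t|\le\alpha|X|$ there.

Next take $\varphi=\psi(s)/s$, where $\psi(s):=s^\vartheta/(1+s^\vartheta)$ and $\vartheta:=1/|\ln t|\le1$. Then $|V|\le1$ and $s\psi'=\vartheta\psi(1-\psi)\le\psi$. We have $\nabla V=\Theta X$ with a symmetric matrix $\Theta$ whose eigenvalues are

$$\frac\psi s\qquad\text{and}\qquad\frac{t^2}{s^2}\,\frac\psi s+\frac{|\nabla y|^2}{s^2}\,\psi'.$$

Hence $\Theta\ge\psi'I$. Together with $\Pi\ge s\Pi^2$ this yields

$$\operatorname{tr}(\nabla U\nabla V)\ge\alpha s\psi'|\Pi X|^2=\frac\vartheta\alpha\,\psi(1-\psi)\,|\nabla p_t|^2.$$

On $\{s\le1\}$ we have $1/e\le s^\vartheta\le1$, so $\psi(1-\psi)\ge1/6$. Integrating by parts on the right of (5.5), we find

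$$\frac\vartheta{6\alpha}\int_{\{s\le1\}}|\nabla p_t|^2\,dx\le\int_\Omega|\nabla g|\,dx+\int_{\partial\Omega}|g|\le(1+\sqrt d)\,\|\nabla g\|_{L^1(\mathbb R^d)}.$$

For the last step, note that almost every line parallel to the $i$-th axis meets $\partial\Omega$ at most twice. Therefore $\int_{\partial\Omega}|g||\mathbf n_i|\le\|\partial_ig\|_{L^1(\mathbb R^d)}$, where $\mathbf n$ is the unit normal.

In the general case, exhaust $\Omega$ by an increasing sequence of smooth convex domains $\Omega_j$. Let $g_j$ be mollifications of the zero extension of $g$, which belongs to $L^2(\mathbb R^d)\cap BV(\mathbb R^d)$. The above bounds are uniform in $j$. The operator in (5.4) is strongly monotone and Lipschitz, and $\bigcup_jH_0^1(\Omega_j)$ is dense in $H^1_0(\Omega)$. So the corresponding solutions converge to $y_t$ in $H^1_0(\Omega)$, and the associated fields converge to $p_t$ in $L^2$. Weak lower semicontinuity on relatively compact subdomains finishes the proof. $\square$

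We now consider $Y=H^1_0(\Omega)$, $B=\nabla$ and

$$P(y)=\frac\nu2\|\nabla y\|_{L^2}^2+\frac12\|\mathcal Ky\|_{L^2}^2-(\ell,y)_{L^2}+\alpha\int_\Omega|\nabla y|\,dx, \tag{5.6}$$

with $\nu>0$ and $\mathcal K\in\mathcal L(L^2(\Omega))$. The case $\mathcal K=0$, $d=2$ is the flow of a Bingham fluid in a pipe. The case $\ell=\mathcal K^*y_d$ is the imaging model of [12, Section 5.3]. We choose $\mathbb H=H^1(\Omega,\mathbb R^d)$, $\|C\sigma\|=\|\sigma\|_{H^1}$ and $\nu_0=\nu/2$.

THEOREM 5.3 Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and convex, let $\ell\in L^2(\Omega)\cap BV(\Omega)$, and assume that $\mathcal K^*\mathcal K$ maps $H^1_0(\Omega)$ into $BV(\Omega)$. Then, for every $\varepsilon\in(0,1/2]$, the method of Proposition 5.1 computes the minimizer of (5.6) up to an $H^1$ error $c\,\varepsilon$ with at most

$$c\,\varepsilon^{-2d/(2d+3)}|\ln\varepsilon|^5$$

Newton systems.

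*Proof.* We apply Lemma 5.2 with $g:=\ell-\mathcal K^*\mathcal K\bar y$ and $t:=\varepsilon^2$, and put $\sigma_\varepsilon:=\nu_0\nabla y_t+p_t$. The lemma gives the second bound in (5.3).

Inserting $v=y_t$ in (1.1) and testing (5.4) with $y_t-\bar y$, we get

$$\nu\|\nabla(y_t-\bar y)\|_{L^2}^2+\int_\Omega\big(\alpha|\nabla\bar y|-p_t\cdot\nabla\bar y\big)dx\le\int_\Omega\big(\alpha|\nabla y_t|-p_t\cdot\nabla y_t\big)dx\le\alpha t|\Omega|. \tag{5.7}$$

Equation (5.4) also gives $A_0(y(\sigma_\varepsilon)-\bar y)=-\nu_0\Delta(y_t-\bar y)$. Since $A_0\ge-\nu_0\Delta$, it follows that

$$\|y(\sigma_\varepsilon)-\bar y\|_{A_0}^2\le\nu_0\|\nabla(y_t-\bar y)\|_{L^2}^2.$$

Finally, $|p_t|\le\alpha$ implies $\Phi(\sigma_\varepsilon)\le\frac12\nu_0^2|\nabla y_t|^2$. The integrand in (5.2) is therefore at most

$$\tfrac{\nu_0}2|\nabla(y_t-\bar y)|^2+\alpha|\nabla\bar y|-p_t\cdot\nabla\bar y.$$

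Now (5.7) yields $\Gamma(\sigma_\varepsilon)\le\alpha|\Omega|\varepsilon^2$, and Proposition 5.1 applies. $\square$

The hypotheses hold for the pipe flow in [12, Section 6.1], where $\Omega$ is a square and $\ell$ is constant. They also hold for denoising, with $\mathcal K=\mathrm{id}$ and $y_d\in L^2\cap BV$. In the plane the bound is $O(\varepsilon^{-4/7}|\ln\varepsilon|^5)$. No assumption on the free boundary and no strict complementarity is needed.

## 6. Extensions

Theorem 4.3 does not use density of $\mathbb H$ in $\mathbb L^2$, and (2.1) is inherited by closed subspaces with the same $r$ and $\kappa$. The bounds in Theorem 4.3(a) therefore hold for every conforming Galerkin discretization with exact integration, with constants independent of the mesh. Quadrature rules with positive weights are covered whenever (2.1) holds for the corresponding discrete measure.

The results have some limits. We count exactly solved linear systems and not arithmetic operations; a Newton system is in general more expensive than the constant coefficient systems of [21]. The constants are large, and we make no claim about practical running times. The iteration at which the superlinear phase begins is not estimated. For the unregularized vector Bingham problem, (5.3) remains an assumption. Finally, we do not know whether the exponent $2r/(7r-6)$ is optimal among all methods based on Newton systems.
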